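# Robust Lyapunov Stability under Virtual Holonomic Constraints: Two Passive Joints Are the Limit for Equilibria of Frictionless Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a virtual holonomic constraint, enforced by collocated pre-feedback and an immersion and invariance controller, can robustly hold an underactuated mechanical system near an equilibrium. The systems are real analytic and frictionless, and the results are local. A constraint is called robustly stabilizing if Lyapunov stability survives small analytic changes of the inertia, the potential and the constraint, the constraint always being enforced exactly. We prove that a linearly controllable equilibrium admits such a constraint if and only if at most two joints are passive. With two passive joints a cubic constraint suffices, and one of degree seven also generates a small periodic oscillation that is robustly orbitally stable in the sense of Lyapunov. An energy function need not exist, and the ratio of two frequencies takes its place. With three or more passive joints, every constraint at such an equilibrium is destabilized by an arbitrarily small polynomial change.

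## I. Introduction

Walking, swinging and balancing all require a controller that sustains an oscillation without letting it grow. For underactuated mechanical systems there are two main ways to obtain one. The first shapes an energy function so that it is minimal on the desired motion [1]. The second is geometric: feedback imposes a relation among the joint positions, called a virtual holonomic constraint (VHC), and the remaining dynamics supplies the oscillation [2], [3]. The immersion and invariance (I&I) method of [4] contains the second approach, with the constrained dynamics as its target system.

Romero and Yi [5] applied I&I to a class of systems with one passive joint. They stressed that convergence to the constraint does not imply boundedness of the state, and they listed several passive joints as an open direction. Their boundedness argument uses a fact special to one passive joint: locally, the constrained dynamics always conserves an energy [2], [6].

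With several passive joints the constrained dynamics is governed by an affine connection, and a Lagrangian structure requires that connection to be metrizable [7]. Other designs add a feedback computed from a transverse linearization [8], or check numerically the stability of a gait with impacts [9]. To our knowledge, it was not known for which degrees of underactuation the constraint alone can robustly keep the motion bounded.

We answer this question near an equilibrium of a frictionless analytic system whose linearization is controllable. Robustness refers to small analytic changes of the inertia, the potential and the constraint, with exact enforcement. The contributions are as follows.

**C1** With two passive joints, there is always a cubic constraint that makes the equilibrium robustly Lyapunov stable, transient included. Away from three resonances, we characterize the robustly stabilizing elliptic constraints by one inequality. We also show that smooth nondegenerate Lyapunov functions cannot yield this result.

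**C2** With two passive joints, a constraint of degree at most seven generates a periodic oscillation of any sufficiently small amplitude that is robustly orbitally Lyapunov stable.

**C3** With three or more passive joints, no constraint makes the equilibrium robustly Lyapunov stable.

The positive results use the KAM theory of reversible systems, where the closest earlier work is Matveev's [10]. The lemma we need from that theory is proved in full.

Section II formulates the problem, and Section III states and proves the results. Section IV discusses related work and limitations. Section V treats inverted pendulums on a cart, and Section VI concludes. The Appendix contains the KAM argument.

**Notation.** For $l\in\mathbb Z^k$ we write $|l|=\sum_j|l_j|$, and $e_j$ is the $j$-th basis vector. Powers such as $z^\nu$ are in multi-index notation. For $z\in\mathbb C^k$ we put $I_j=|z_j|^2$. "Stable" always means Lyapunov stable.

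## II. Mechanical systems and problem formulation

Consider the Euler–Lagrange system

$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla V(q)=G\tau,\qquad G=\begin{bmatrix}0\\ \mathrm{Id}\end{bmatrix},\tag{1}$$

in local coordinates $q=\mathrm{col}(q_u,q_a)\in\mathbb R^k\times\mathbb R^m$, with $k\ge1$ passive and $m\ge1$ actuated joints.

**A1.** The inertia matrix $M>0$ and the potential $V$ are real analytic on a closed ball $\mathcal B$ centered at $q=0$, and $\nabla_{q_u}V(0)=0$.

Let $M_{uu},M_{ua}$ and $V_{uu},V_{ua}$ be the blocks of $M(0)$ and $\nabla^2V(0)$. Set $y=q_u+M_{uu}^{-1}M_{ua}q_a$. Multiplied by $M_{uu}^{-1}$, the passive rows of (1) read

$$\ddot y=Ay+Bq_a+R(q,\dot q,\ddot q),\tag{2}$$

where

$$A=-M_{uu}^{-1}V_{uu},\qquad B=M_{uu}^{-1}\big(V_{uu}M_{uu}^{-1}M_{ua}-V_{ua}\big).$$

The Taylor series of $R$ starts with quadratic terms. By the Hautus test, the next assumption is equivalent to controllability of the linearization of (1).

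**A2.** The pair $(A,B)$ is controllable.

A *constraint* is a relation $h:=q_a-\mathcal K(y)=0$, with $h$ analytic on $\mathcal B$ and $\mathcal K(0)=0$. Every regular analytic VHC of codimension $m$ through the origin is locally of this form. Indeed, regularity means transversality to $\operatorname{im}M^{-1}(0)G=\{y=0\}$.

The collocated pre-feedback turns (1) into $\ddot q_a=u$, $\ddot y=f(q,\dot q)+g(q)u$, with $g(0)=0$. For gains $\gamma_1,\gamma_2>0$, the controller of [5] becomes

$$u=(\mathrm{Id}-\mathcal K'g)^{-1}\big[\mathcal K'f+\mathcal K''(\dot y,\dot y)-\gamma_1h-\gamma_2\dot h\big].$$

Near the origin the closed loop, with state $\mathbf x=(q,\dot q)$, is

$$\ddot h+\gamma_2\dot h+\gamma_1h=0,\qquad \ddot y=F(y,\dot y)+O(|h|+|\dot h|).\tag{3}$$

The *target dynamics*

$$\ddot y=F(y,\dot y)\tag{4}$$

is obtained by substituting $q_a=\mathcal K(y)$ in (2). Its linear part is $\ddot y=A_{\mathcal K}y$, where $A_{\mathcal K}=A+B\mathcal K'(0)$.

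The map $F$ is a function of $y$ plus a quadratic form in $\dot y$. Hence (4) is *reversible*: if $y(t)$ is a solution, so is $y(-t)$. Its origin is therefore never asymptotically stable, and Lyapunov stability is the appropriate goal.

A *perturbation* of $(M,V,\mathcal K)$ is another triple satisfying A1 and the definition of a constraint. It has its own closed loop (3). We call $\mathcal K$ *robustly stabilizing* if, for some $r$, the origin is stable for all perturbations sufficiently close in $C^r(\mathcal B)$.

**Problem Formulation.** Determine the values of $k$ for which a robustly stabilizing constraint exists. Construct one when possible, and use it to generate stable oscillations.

## III. Main result

We first introduce the quantities that appear in the statements. Call a constraint *elliptic* if $A_{\mathcal K}$ has simple negative eigenvalues $-\omega_j^2$. Let $\eta_1,\dots,\eta_k$ be linear coordinates that diagonalize $A_{\mathcal K}$, and put $z_j=\eta_j-i\dot\eta_j/\omega_j$. An equation $\ddot\eta_j+\omega_j^2\eta_j=f_j$ then becomes

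$$\dot z_j=i\omega_jz_j-if_j/\omega_j.\tag{5}$$

Time reversal acts by $z\mapsto\bar z$. Reversibility says that all Taylor coefficients of (5) in $(z,\bar z)$ are imaginary.

A *resonance* of order $|l|$ is a nonzero $l\in\mathbb Z^k$ with $\langle l,\omega\rangle=0$. A monomial $z^\mu\bar z^\nu$ in the $j$-th equation is *resonant* if $\langle\mu-\nu-e_j,\omega\rangle=0$.

The Poincaré–Dulac procedure removes the nonresonant monomials degree by degree, dividing their coefficients by $i\langle\mu-\nu-e_j,\omega\rangle$. The changes of variables thus have real coefficients and preserve reversibility. If there is no resonance of order at most four, the result is

$$\dot z_j=iz_j\big(\omega_j+(TI)_j\big)+O(|z|^4)\tag{6}$$

for a real matrix $T$. For $k=2$ define

$$\delta_j=\frac{T_{2j}}{\omega_2}-\frac{T_{1j}}{\omega_1},\qquad E=\delta_1I_1+\delta_2I_2 .$$

To first order, $E$ is the relative change of the frequency ratio with amplitude.

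By A2 and the Hautus test, we can fix $v\in\mathbb R^m$ such that all the numbers $\beta_j=\eta_j(Bv)$ are nonzero.

**Proposition 1.** Under A1 and A2, a robustly stabilizing constraint exists if and only if $k\le2$. Moreover, let $k\ge3$, assume A1, and fix any constraint $\mathcal K$ and any $r$.

1. If A2 holds, there are polynomial maps $p$, with $p(0)=0$ and arbitrarily small in $C^r$, such that the origin is unstable for $\mathcal K+p$.
2. If $V_{uu}<0$, an arbitrarily $C^r$-small perturbation of $V$ alone makes the origin unstable.
3. Whether or not A2 holds, $\mathcal K$ is not robustly stabilizing.

**Proposition 2.** Let $k=2$ and assume A1 and A2. Let $\mathcal K$ be elliptic, with frequencies not in the ratio $1{:}1$, $1{:}2$ or $1{:}3$.

1. $\mathcal K$ is robustly stabilizing if and only if $\delta_1\delta_2>0$. In that case one may take $r=4$.
2. If $\delta_1\delta_2>0$, there is $c$ such that every solution of (3) starting near the origin satisfies $|\mathbf x(t)|\le c|\mathbf x(0)|$ for $t\ge0$ and converges exponentially to a solution of (4). Along (4),
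$$\sup_{t\in\mathbb R}\left|\frac{E(z(t))}{E(z(0))}-1\right|\to0\quad\text{as }z(0)\to0.\tag{7}$$
3. For every $\kappa$ outside a compact interval, the constraint
$$q_a=\mathcal K'(0)y+\kappa\,\eta_2(\eta_1^2+\eta_2^2)\,v\tag{8}$$
is robustly stabilizing.
4. For every $r$, there are constraints arbitrarily $C^r$-close to $\mathcal K$ for which no $C^\infty$ function with a nondegenerate minimum at the origin is nonincreasing along (4) near the origin.

**Proposition 3.** Let $k=2$ and assume A1 and A2. For every sufficiently small $\varepsilon>0$ there is a robustly stabilizing polynomial constraint, of degree at most seven, whose closed loop has an orbitally stable periodic solution with

$$|z_1|=\varepsilon+O(\varepsilon^2),\qquad |z_2|=O(\varepsilon^2).$$

Every perturbation sufficiently close in $C^5$ has such a solution too.

### A. What the constraint can assign

**Lemma 1.** The Taylor terms of $F$ up to degree $d$ are continuous functions of the $d$-jet of $\mathcal K$ and the $(d+1)$-jets of $M$ and $V$. Adding to $\mathcal K$ a homogeneous polynomial map $p$ of degree $d$ adds $Bp(y)$ to the term of degree $d$ and leaves the lower terms unchanged.

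*Proof.* On the constraint, $(q,\dot q,\ddot q)$ is a function of $(y,\dot y,\ddot y)$, and $p$ changes it by a homogeneous polynomial of degree $d$. Since $R$ starts with quadratic terms, $R$ changes only in degrees above $d$. Solving (2) for $\ddot y$ by recursion on the degree gives both claims. ∎

The sign of each $\omega_j$ is at our disposal, since changing it exchanges $z_j$ and $\bar z_j$. We use this freedom in part (b) of the next lemma.

**Lemma 2.** Assume A2 and let $\mathcal K$ be elliptic.

(a) If there is no resonance of order at most $2n+2$, the normal form is
$$\dot z_j=iz_j\Omega_j(I)+O(|z|^{2n+2}),\qquad \deg\Omega_j\le n.$$
The nonconstant coefficients of $\Omega$ can be given any real values by adding to $\mathcal K$ terms of degrees $3$ to $2n+1$. These terms depend continuously on the values.

(b) Suppose the resonances are exactly the nonzero multiples of a vector $l$ with positive entries, where $L=|l|\ge5$ is odd. Put $Z=z^l$. The normal form is
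$$\dot z_j=i\big[z_j\Omega_j(I)+a_j(I)\bar z^{\,l-e_j}+\tilde a_j(I)z_jZ\big]+O(|z|^{2L-1})\tag{9}$$
with real polynomials $\Omega_j,a_j,\tilde a_j$. Consequently
$$\dot I_j=b_j(I)\operatorname{Im}Z+O(|z|^{2L}),\qquad b_j=2(a_j-I_j\tilde a_j).\tag{10}$$
The $b_j$ can be made any real polynomials of degree at most $(L-1)/2$ by adding to $\mathcal K$ terms of degrees $L-1$ to $2L-2$.

*Proof.* The two normal forms follow by listing the resonant monomials.

Add $p(\eta)v$ to $\mathcal K$, where $p$ is a monomial of degree $d\ge2$. By Lemma 1 and (5), the normalization below degree $d$ is unaffected. In degree $d$, the equation for $z_s$ gains the resonant part of $-i(\beta_s/\omega_s)\,p(\operatorname{Re}z)$.

For (a), take $p=\eta_j\eta^{2\nu}$. It contains $z_sI^\mu$ only when $s=j$ and $\mu=\nu$, and then with a positive coefficient. So in degree $d$ it changes only the coefficient of $I^\nu$ in $\Omega_j$.

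For (b), take $p=\eta^{l+2\nu-e_j}$. At lowest order, $\dot I_s$ gains the average along the linear flow of
$$-2(\beta_s/\omega_s)\,p(\operatorname{Re}z)\operatorname{Im}z_s .$$
If $s\ne j$, this product has degree $l_j+2\nu_j-1$ in $(z_j,\bar z_j)$. By parity it contains no term $I^\mu Z$ or $I^\mu\bar Z$.

If $s=j$, it is a nonzero multiple of the derivative of $(\operatorname{Re}z)^{l+2\nu}$ with respect to $\arg z_j$. That power contains $I^\mu Z$ only for $\mu=\nu$, with a positive coefficient, which the derivative multiplies by $il_j\neq0$. So at this order $p$ changes only the coefficient of $I^\nu$ in $b_j$.

In both cases we set the coefficients in order of increasing degree. ∎

### B. Stability with one or two passive joints

The next lemma replaces conservation of energy. It is proved in the Appendix.

**Lemma 3.** Let $\mathcal S\subset\mathbb C^2$ be compact and invariant under the rotations $z_j\mapsto e^{i\theta_j}z_j$. Let $\mathcal U$ be a neighborhood of $\mathcal S$ in the complexification $\mathbb C^4$. Fix $\omega\in\mathbb R^2$ with $\omega_1\neq0$ and real polynomials $w_1(I),w_2(I)$, and put $W=w_2-(\omega_2/\omega_1)w_1$.

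For every $\vartheta>0$ there is $\varepsilon_0>0$ with the following property. Let $\Lambda\ge1/\varepsilon_0$, and let $P$ be a reversible vector field that extends holomorphically to $\mathcal U$ with $|P|\le\varepsilon_0$. Then $W$ varies by at most $\vartheta$ along every orbit segment of
$$\dot z_j=iz_j\big(\Lambda\omega_j+w_j(I)\big)+P_j(z),\qquad j=1,2,$$
that lies in $\mathcal S$, whatever its duration.

The transient is handled by a form of the classical reduction principle [11].

**Lemma 4.** Let $X(t,\xi)$ be $C^1$ and periodic in $t$, with $X(t,0)=0$ and with $\partial_\xi X(t,0)$ constant and skew-symmetric. Denote its flow from time $s$ to time $t$ by $\Phi_{t,s}$, and suppose the origin is stable. Fix $\lambda>0$, and let
$$\dot\xi=X(t,\xi)+d(t),\qquad |d(t)|\le d_0e^{-\lambda t}.$$
If $|\xi(0)|+d_0$ is small, then $\xi(t)=\Phi_{t,0}(\zeta(t))$ with $|\zeta(t)-\xi(0)|\le2d_0/\lambda$. Moreover, $\xi$ converges exponentially to an unperturbed solution.

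*Proof.* Cut off the nonlinear part of $X$ outside a small ball, so that its Lipschitz constant is some $\mu<\lambda/2$. Then $\|D\Phi_{t,s}\|\le e^{\mu|t-s|}$.

The curve $\zeta(t)=\Phi_{0,t}(\xi(t))$ satisfies $|\dot\zeta|\le d_0e^{(\mu-\lambda)t}$, which gives the bound. By stability, $\xi$ never reaches the region of the cutoff. Finally, $\zeta$ has a limit $\zeta_\infty$, and $|\xi(t)-\Phi_{t,0}(\zeta_\infty)|=O(e^{(2\mu-\lambda)t})$. ∎

The estimate holds on each finite interval. It is therefore enough to know the bound on $d$ while $\xi$ remains small.

*Proof of Proposition 2: sufficiency in part 1, and parts 2 and 3.* Assume $\delta_1\delta_2>0$, so that $E$ is a definite quadratic form.

Given a solution of (6), let $\varepsilon=|z(0)|$. Scale $z$ by $\varepsilon$ and use $\varepsilon^2t$ as time. This gives the system of Lemma 3 with
$$\Lambda=\varepsilon^{-2},\qquad w=TI,\qquad W=\omega_2E,$$
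and with $P=O(\varepsilon)$ on every fixed complex ball.

Take $\mathcal S=\{|E|\le2\max_{|z|=1}|E|\}$. For small $\vartheta$ and then small $\varepsilon$, Lemma 3 shows that the solution cannot reach $\partial\mathcal S$ in either time direction, and that $W$ varies by at most $\vartheta$ along it. This proves (7). The normalization changes $E$ by $O(|z|^3)$, so (7) also holds in the original coordinates.

Since $(h,\dot h)$ decays exponentially, Lemma 4 applied to (3) gives the rest of part 2.

By Lemma 1, the frequencies and the $\delta_j$ depend continuously on the $4$-jet of $(M,V,\mathcal K)$. All the hypotheses are open, so the constraint is robustly stabilizing with $r=4$.

For part 3, the resonant part of $\eta_2(\eta_1^2+\eta_2^2)$ vanishes in the first equation and equals $z_2(\frac14I_1+\frac38I_2)$ in the second. The cubic term in (8) therefore adds
$$-\kappa\beta_2\omega_2^{-2}\big(\tfrac14,\tfrac38\big)$$
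to $(\delta_1,\delta_2)$. Hence $\delta_1\delta_2>0$ for all $\kappa$ outside a compact interval. ∎

*Proof of Proposition 1: existence for $k\le2$.* For $k=2$, choose $\mathcal K'(0)$ by pole placement and use (8).

For $k=1$, choose $A_{\mathcal K}<0$, which is an open condition. Then $F=\rho(y)+\beta(y)\dot y^2$ with $\rho'(0)<0$. As in [5], put $\mathfrak m=\exp(-2\int_0^y\beta)$. The function $\frac12\mathfrak m\dot y^2-\int_0^y\mathfrak m\rho$ is conserved and has a strict minimum at the origin. Lemma 4 completes the proof. ∎

### C. Instability

*Proof of Proposition 1, part 1, and of necessity in Proposition 2, part 1.* Assume either $k\ge3$, or the setting of Proposition 2 with $\delta_1\delta_2\le0$. It suffices to destabilize (4), because the set $h=\dot h=0$ is invariant. We change $\mathcal K$ finitely many times.

*Step 1: preparation.* By pole placement, the discriminant and the determinant of $A_{\mathcal K}$ are nonzero polynomials in $\mathcal K'(0)$. After a small change, the eigenvalues are thus simple and nonzero. If one of them is not real and negative, the linearization of (4) is exponentially unstable and we are done.

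So let $\mathcal K$ be elliptic. Adding $\sum_j\kappa_j\eta_jv$ to $\mathcal K$ moves the $j$-th eigenvalue by $\beta_j\kappa_j$ to first order. By the inverse function theorem, small changes of $\mathcal K'(0)$ produce all nearby frequency vectors.

We claim that, after small changes, $\omega$ has no resonance and some $\lambda\in\mathbb R^k$ satisfies
$$\langle\lambda,\omega\rangle=0,\qquad \lambda^\top T\ \text{has entries of both signs}.\tag{11}$$

For $k=2$, use Lemma 2(a) to get $\delta_1\delta_2<0$, and then make the frequency ratio irrational. The vector $\lambda=(-1/\omega_1,1/\omega_2)$ satisfies (11).

For $k\ge3$, first remove all resonances. Then choose $\lambda\neq0$ orthogonal to both $\omega$ and $T(1,\dots,1)^\top$. The entries of $\lambda^\top T$ sum to zero, so they have both signs unless they all vanish. In the latter case a small change of $T$, available by Lemma 2(a), produces both signs.

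*Step 2: a resonance of high order.* Approximate the direction of $\lambda$ by primitive integer vectors $l$ with nonzero entries and odd $L=|l|$. Such vectors exist because dividing by the greatest common divisor keeps $|l|$ odd. The direction of $\lambda$ is not rational, so $L\to\infty$.

Take a close approximation with $L\ge\max(5,r+2)$. Move $\omega$ slightly to a point of $l^\perp$ whose only resonances are the multiples of $l$. The matrix $T$ varies continuously, so $l^\top T$ has entries of both signs.

Change the signs of the $\omega_j$ so that all $l_j>0$. This also changes the signs of the corresponding rows of $T$, and so leaves $l^\top T$ unchanged. Lemma 2(b) now applies.

*Step 3: drift along the resonance.* Let $\Delta(I)$ be the part of $\langle l,\Omega(I)\rangle$ of degree at most $(L-3)/2$. It depends only on the terms of $\mathcal K$ of degree at most $L-2$. Also, $\Delta(0)=0$ and $D\Delta(0)=l^\top T$.

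Since $l^\top T$ has both signs, there is a vector $b^0$ with positive entries such that
$$l^\top Tb^0=0,\qquad \textstyle\sum_jb_j^0=1.$$
Project $b^0$ orthogonally onto $\ker D\Delta(I)$, and let $b(I)$ be the Taylor polynomial of degree $(L-1)/2$ of this projection. Then $b(0)=b^0$ and $D\Delta\,b=O(|I|^{(L+1)/2})$.

Realize this $b$ by Lemma 2(b), which does not alter $\Delta$. Put $s=\sum_jI_j$. Equations (9) and (10) give
$$\dot\Delta=O(s^L),\qquad \dot Z=i\Delta Z+\frac i2\sum_jl_jb_j^0I^{l-e_j}+O(s^{L-1/2}).\tag{12}$$

*Step 4: escape.* Let $\mathcal W$ be the set on which $0<s\le s_0$ and all the functions
$$I_j-\tfrac12b_j^0s,\qquad \operatorname{Im}Z\pm\operatorname{Re}Z,\qquad s^{(L-1)/2}\pm\Delta\tag{13}$$
are nonnegative. Below, $c$ denotes positive constants independent of $s_0$.

On $\mathcal W$ every $I_j$ is comparable to $s$, and $\operatorname{Im}Z\ge cs^{L/2}$. Hence (10) gives
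$$\dot I_j=(b_j^0+O(s))\operatorname{Im}Z,\qquad \dot s=(1+O(s))\operatorname{Im}Z.$$
Also $|\Delta Z|\le s^{L-1/2}$ on $\mathcal W$. By (12), the time derivatives of the three kinds of function in (13) are at least
$$\big(\tfrac12b_j^0-O(s)\big)\operatorname{Im}Z,\qquad cs^{L-1}-O(s^{L-1/2}),\qquad cs^{L-3/2}-O(s^L),$$
respectively. All are positive if $s_0$ is small.

A solution can therefore leave $\mathcal W$ only through $s=s_0$. It does reach that level, because $\dot s\ge cs^{L/2}$.

The set $\mathcal W$ has points arbitrarily near the origin. To find them, take $I$ on a curve in the hypersurface $\Delta=0$ that is tangent to $b^0$ at $0$, and choose the phases so that $Z$ is positive imaginary. The origin is thus unstable.

*Step 5: size of the change.* Steps 1 and 2 add arbitrarily small terms of degrees one and three. The polynomial $p_0$ added in Step 3 may have large coefficients. However, it vanishes to order $L-1>r$, and Step 4 depends only on its $(2L-2)$-jet.

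Let $\psi$ be a smooth cutoff equal to one near $0$. Then $\psi(y/\varepsilon)p_0(y)$ has the same jet and tends to zero in $C^r$ as $\varepsilon\to0$. Approximate it in $C^{2L}$ by a polynomial, and correct the small error in the jet by adding a Taylor polynomial. The result has the required jet and is arbitrarily small in $C^r$. ∎

*Proof of Proposition 1, parts 2 and 3.* Add $p(y)^\top(q_a-\mathcal K(y))$ to $V$, where $p(0)=0$. On the constraint, this adds $M_{uu}^{-1}\mathcal K'(y)^\top p(y)$ to the right side of (2). So Lemma 1 holds for $p$, with $B$ replaced by $B'=M_{uu}^{-1}\mathcal K'(0)^\top$. Lemma 2 and Steps 1–5 then apply, provided $(A_{\mathcal K},B')$ is controllable.

We may assume that all eigenvalues of $A_{\mathcal K}$ are real and nonpositive, since otherwise the origin is already unstable. If the Hautus test fails, there are $\mu\le0$ and a real $\xi\neq0$ with
$$\xi^\top M_{uu}A_{\mathcal K}=\mu\,\xi^\top M_{uu},\qquad \mathcal K'(0)\xi=0.$$
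Multiplying the first identity by $\xi$ gives $-\xi^\top V_{uu}\xi=\mu\,\xi^\top M_{uu}\xi\le0$. This contradicts $V_{uu}<0$ and proves part 2.

For part 3, add a small quadratic form to $V$. A change of $V_{uu}$ makes the spectrum of $A$ simple, and a change of $V_{ua}$ then makes $(A,B)$ controllable. Now apply part 1. ∎

*Proof of Proposition 2, part 4.* As in Steps 1 and 2, move $\omega$ to a resonance $l$ of high odd order $L$. No sign condition on $l^\top T$ is needed here. By Lemma 2(b) and Step 5, a further $C^r$-small change gives $b(0)=(1,1)$.

Suppose $H$ has a nondegenerate minimum at the origin and $\dot H\le0$. Let $H_d$ be its Taylor term of degree $d$ in the coordinates of (9). Let $\mathcal L$ denote differentiation along the linear flow.

We show by induction that $H_d$ is a polynomial in $I$ for $2\le d<L$. If this holds below degree $d$, then (10) gives $\dot H=\mathcal LH_d+O(|z|^{d+1})$, so $\mathcal LH_d\le0$. The linear flow is recurrent, hence $\mathcal LH_d=0$. Since there is no resonance of order below $L$, the term $H_d$ is a polynomial in $I$.

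In particular $H_2=c_1I_1+c_2I_2$ with $c_1,c_2>0$, and
$$\dot H=\mathcal LH_L+(c_1+c_2)\operatorname{Im}Z+O(|z|^{L+1}).$$
The leading term must be nonpositive. Averaging it along the linear flow gives $\operatorname{Im}Z\le0$ for all $z$, which is false. ∎

### D. A stable oscillation

*Proof of Proposition 3.* Fix an irrational $\alpha\in(0,\frac12)$ and place the frequencies at $(1,\alpha)$. By Lemma 2(a), a constraint of degree at most seven gives
$$\Omega_1=1,\qquad \Omega_2=\alpha+I_1(I_1-\varepsilon^2)^2+\varepsilon^4I_2 .$$
The remainder is $O(|z|^8)$, uniformly in $\varepsilon\in[0,1]$. Here $\delta_1=\delta_2=\varepsilon^4/\alpha$, so the constraint is robustly stabilizing.

Scale $z$ by $\varepsilon$. Near the circle $I_1=1$, $z_2=0$, use $\phi=\arg z_1$ as time and $(s,z_2)$ as state, where $s=I_1$. With $w(s)=s(s-1)^2$,
$$s'=O(\varepsilon^7),\qquad z_2'=iz_2\big(\alpha+\varepsilon^6(w(s)+|z_2|^2)\big)+O(\varepsilon^7),\tag{14}$$
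the errors being measured in $C^3$. This system is analytic, $2\pi$-periodic and invariant under $(\phi,s,z_2)\mapsto(-\phi,s,\bar z_2)$.

For fixed $\varepsilon$, every perturbation sufficiently close in $C^5$ gives a system with the same properties in the same coordinates. We use only these properties from now on.

Let $s(0)=s_0\in[0.9,1.1]$. Since $\sin\pi\alpha\neq0$, the implicit function theorem gives a real value $z_2(0)=O(\varepsilon^7)$, continuous in $s_0$, for which $z_2(\pi)$ is real. This solution is symmetric about both $\phi=0$ and $\phi=\pi$, and is therefore $2\pi$-periodic.

Translate it to the origin. The principal logarithm of its monodromy matrix anticommutes with the reflection $(s,z_2)\mapsto(s,\bar z_2)$. Hence a Floquet transformation that respects the symmetry brings the linear part to $s'=0$, $z_2'=i\alpha_*z_2$, with $\alpha_*=\alpha+O(\varepsilon^6)$.

Next normalize the terms of degrees two and three. The divisors are $n+j\alpha_*$ with $n\in\mathbb Z$ and $|j|\le4$. They are bounded away from zero unless $n=j=0$. The terms that remain are independent of $\phi$ and commute with rotations of $z_2$. By the symmetry, the system becomes
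$$s'=O_4,\qquad z_2'=iz_2\big(\alpha_*+c_1s+c_2s^2+c_3|z_2|^2\big)+O_4,\tag{15}$$
where the $c_j$ are real and $O_4$ denotes terms of order at least four in $(s,z_2)$.

Without its error terms, (14) is already in normal form. So, apart from the shift by $s_0$, all these changes are $O(\varepsilon^7)$-close to the identity. They are also continuous in $s_0$, and
$$(c_1,c_2,c_3)=\varepsilon^6\big(w'(s_0),\tfrac12w''(s_0),1\big)+O(\varepsilon^7).$$
Since $w'(1)=0$ and $w''(1)=2$, there is $s_0=1+O(\varepsilon)$ with $c_1=0$ and $c_2,c_3>0$. Fix this periodic solution. It has the stated amplitude.

To prove stability, scale $(s,z_2)$ in (15) by a small $\varrho$ and use $\varrho^2\phi$ as time. Introduce a new variable $z_1=\sqrt{2+s}\,e^{i\phi}$. Lemma 3 applies on $\mathcal S=\{|I_1-2|\le1,\ I_2\le1\}$, with
$$\Lambda=\varrho^{-2},\quad \omega=(1,\alpha_*),\quad w_1=0,\quad W=w_2=c_2(I_1-2)^2+c_3I_2,\quad P=O(\varrho).$$
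Choose $2\vartheta<\min(c_2,c_3)$. For all small $\varrho$, a solution that starts in $\{W\le\vartheta\}$ never reaches $\partial\mathcal S$. Thus the origin of (15) is stable.

In the closed loop, $\dot\phi$ lies between two positive constants near the orbit. So $(h,\dot h)$ decays exponentially in $\phi$, and Lemma 4 gives orbital stability for (3). ∎

*Remark 1.* The positive results also cover perturbations that move the equilibrium. Since $A_{\mathcal K}$ is invertible, the equilibrium persists, and a small translation returns it to the origin.

## IV. Discussions

**D1)** The threshold reflects a dimension count. With one passive joint, the level sets of an energy confine the motion [5], [6]. With two, a fixed Diophantine frequency ratio is one condition, so it defines a hypersurface that solutions cannot cross. Proposition 3 gives this ratio a minimum on a periodic orbit, as [1] does for an energy function. With three or more, there is room for a vector $\lambda$ as in (11), and a resonant channel can be opened down to the equilibrium.

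**D2)** Reversible KAM theory is classical [12], [13]. To our knowledge, its use to prove Lyapunov stability of equilibria in dimension four is due to Matveev [10], and we claim no priority for that mechanism. The iteration in the Appendix follows Arnold's scheme [14].

On the negative side, Step 4 is a Chetaev argument of the kind used for resonant equilibria [15], and drift along resonances is familiar from Nekhoroshev's work [16]. Douady [17] destabilized elliptic points of symplectic maps by general smooth perturbations. Here only the constraint is varied, and it may be a single scalar function of the positions.

What we add is the realization of both mechanisms by constraints, the converse in Proposition 2, the stable oscillation of Proposition 3, and the resulting threshold.

**D3)** For $k\ge3$ under A2, a prescribed overshoot bound fails on more than a dense set. Fix a neighborhood of the origin and a continuous function $\Theta$ with $\Theta(0)=0$. A violation of $|\mathbf x(t)|\le\Theta(|\mathbf x(0)|)$ by a solution starting in that neighborhood occurs at a finite time, so it persists under small perturbations. By Proposition 1, the bound fails on a set of constraints that is open and dense in $C^r$, for $r\ge3$. We do not claim that instability itself is generic.

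**D4)** The neighborhoods in Propositions 2 and 3 are not estimated, and the escape in Proposition 1 can be very slow. Friction and inexact cancellation in the controller can destroy reversibility, already for $k=1$, and are not covered. The negative result concerns equilibria under holonomic constraints. It does not exclude stabilization by velocity-dependent constraints, or attracting cycles that differ from their time reversal, such as the rotations in [6].

## V. Illustrative examples

### A. Inverted pendulum with $k$ links on a cart

Consider a planar chain with link lengths $\ell_j$, point masses $m_j$ at the link ends, and angles $\theta_j$ from the upward vertical. Only the cart position $q_a$ is actuated. Put
$$x_0=q_a,\qquad x_j=x_{j-1}+\ell_j\theta_j,\qquad \mu_j=m_j+\dots+m_k .$$
With gravity $g_0$, the linearized passive equations are
$$m_j\ddot x_j=g_0\mu_j\frac{x_j-x_{j-1}}{\ell_j}-g_0\mu_{j+1}\frac{x_{j+1}-x_j}{\ell_{j+1}},$$
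where the last term is absent for $j=k$.

The vector $(x_1,\dots,x_k)$ is an invertible linear function of $y$. In these coordinates $A$ is tridiagonal with nonzero off-diagonal entries, and $B$ is a nonzero multiple of $e_1$. Hence A2 holds. Moreover $V_{uu}=-g_0\operatorname{diag}(\mu_j\ell_j)<0$.

For all masses and lengths, the upright position therefore admits a robustly stabilizing constraint exactly when $k\le2$. For $k\ge3$, every constraint is destabilized by an arbitrarily small change of the potential alone.

### B. An explicit constraint for the double pendulum

Take $k=2$ with unit masses, lengths and gravity, and write $d=\theta_1-\theta_2$. The passive equations are
$$\begin{aligned}
2\ddot\theta_1+\ddot\theta_2\cos d+\dot\theta_2^2\sin d+2\ddot q_a\cos\theta_1-2\sin\theta_1&=0,\\
\ddot\theta_2+\ddot\theta_1\cos d-\dot\theta_1^2\sin d+\ddot q_a\cos\theta_2-\sin\theta_2&=0 .
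\end{aligned}$$
Impose the linear constraint
$$q_a=-\tfrac72\theta_2=\tfrac72(x_1-x_2).$$
The frequencies are $(1,\sqrt2)$, with modal coordinates $\eta_1=x_1-3x_2$ and $\eta_2=x_1-2x_2$. On the constraint, $\theta_1=\frac32\eta_1-4\eta_2$ and $\theta_2=\eta_1-2\eta_2$.

There are no quadratic terms. The cubic terms of the two equations are
$$\begin{aligned}
r_1&=-\tfrac12d^2\ddot\theta_2+d\,\dot\theta_2^2-\theta_1^2\ddot q_a+\tfrac13\theta_1^3,\\
r_2&=-\tfrac12d^2\ddot\theta_1-d\,\dot\theta_1^2-\tfrac12\theta_2^2\ddot q_a+\tfrac16\theta_2^3 .
\end{aligned}$$
Up to degree three, $f_1=4r_2-r_1$ and $f_2=3r_2-r_1$ in (5). Substituting $\ddot\eta_j=-\omega_j^2\eta_j$ and omitting terms with no resonant part gives
$$\begin{aligned}
f_1&=\tfrac{25}{24}\eta_1^3-5\eta_1\dot\eta_1^2+106\eta_1\eta_2^2-34\eta_1\dot\eta_2^2+\cdots,\\
f_2&=-\tfrac{488}{3}\eta_2^3+104\eta_2\dot\eta_2^2-\tfrac{63}{2}\eta_2\eta_1^2+\tfrac{31}{2}\eta_2\dot\eta_1^2+\cdots .
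\end{aligned}$$
The resonant parts are $z_1(-\frac{15}{64}I_1+\frac{19}{2}I_2)$ and $z_2(-4I_1-35I_2)$. Therefore
$$\delta_1=2-\tfrac{15}{64}=\tfrac{113}{64},\qquad \delta_2=\tfrac{35}{2}+\tfrac{19}{2}=27 .$$

By Proposition 2, tying the cart position to the angle of the upper link in this way makes the upright double pendulum robustly stable. Small oscillations on the constraint keep $\frac{113}{64}I_1+27I_2$ almost constant for all time.

## VI. Conclusions and future work

At a linearly controllable equilibrium of a frictionless analytic system, the constraint-based design of [5] gives robust local boundedness with two passive joints, and cannot do so with more. With two passive joints the frequency ratio replaces the energy, and the constraint can shape it to stabilize both the equilibrium and a small oscillation.

Several questions remain open:

- explicit estimates of the region of boundedness;
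- the classification of constraints at the excluded low-order resonances;
- whether Lyapunov instability is generic, and not merely dense, for three or more passive joints.

## Appendix: Proof of Lemma 3

The proof shows that an orbit segment crossing a suitable level of the frequency ratio would need infinite time.

*Setting.* Identify $\mathbb C^2$ with the real subspace $\{\zeta=\bar z\}$ of $\mathbb C^4\ni x=(z,\zeta)$, and use the maximum norm. For $\theta\in\mathbb C^2$ let
$$g_\theta x=(e^{i\theta_j}z_j,\ e^{-i\theta_j}\zeta_j)_{j=1,2},$$
with generators $J_1,J_2$. Put $\mathcal R(z,\zeta)=(\zeta,z)$. A holomorphic field $P$ is *admissible* if it is tangent to the real subspace and $\mathcal R^*P=-P$.

For a compact real set $\Gamma$ and $\sigma\le1$, define
$$D(\Gamma,\rho,\sigma)=\{g_\theta x:\ \operatorname{dist}(x,\Gamma)<\rho,\ |\operatorname{Im}\theta_j|<\sigma\}.$$
This set is invariant under real rotations and under $\mathcal R$, and each of its components meets the real subspace. A rotation-invariant holomorphic function on it is $\mathcal R$-invariant, because this holds at real points.

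*Averages.* Let $P$ be admissible on $D(\Gamma,\rho,\sigma)$, and let $P^{(0)}$ be its average under real rotations. We claim that
$$P^{(0)}=c_1J_1+c_2J_2,\qquad |c_j|\le\frac8\rho\sup|P|\ \text{ on }D(\Gamma,\rho/2,\sigma),\tag{16}$$
where the $c_j$ are invariant, holomorphic, and real at real points.

The $z_j$-component $f$ of $P^{(0)}$ satisfies $z_j\partial_{z_j}f-\zeta_j\partial_{\zeta_j}f=f$. If a polydisc of radius $\rho$ centered on $\Gamma$ meets $\{z_j=0\}$, that slice contains points with $\zeta_j=0$. Expansion in powers of $\zeta_j$ then shows that $f$ vanishes on the slice. So $c_j=f/(iz_j)$ is holomorphic and invariant.

It suffices to bound $c_j$ on polydiscs of radius $\rho/2$ centered on $\Gamma$. The bound is immediate where $|z_j|\ge\rho/8$, and follows from the maximum principle elsewhere. Reversibility makes the $\zeta_j$-component equal to $-i\zeta_jc_j$. Tangency to the real subspace then makes $c_j$ real there. This proves (16).

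*Choice of a level.* Suppose $W$ varies by more than $\vartheta$ along a segment in $\mathcal S$ of duration $t_*$. Its range then contains an interval of length $\vartheta$. Choose $w_*$ in the middle third of that interval so that
$$|\Lambda\langle l,\omega\rangle+l_2w_*|\ge\gamma|l|^{-2}\qquad\text{for all }l\in\mathbb Z^2\setminus\{0\}.\tag{17}$$
This is possible with $\gamma>0$ depending only on $\vartheta$. Indeed, the vectors with $l_2\ne0$ exclude a set of measure at most $2\gamma\sum_{l_2\neq0}|l|^{-2}|l_2|^{-1}$, and this series converges. For $l_2=0$, (17) holds when $\Lambda$ is large.

Put $\alpha=\omega_2/\omega_1+w_*/(\Lambda\omega_1)$. For a pair $\Omega=(\Omega_1,\Omega_2)$ of invariant functions, write
$$Y=\Omega_1J_1+\Omega_2J_2,\qquad \chi=\Omega_2-\alpha\Omega_1 .$$
Initially $\Omega=\Lambda\omega+w$, so $\chi=W-w_*+O(1/\Lambda)$. For large $\Lambda$, the range of $\chi$ on the segment contains $[-\vartheta/4,\vartheta/4]$.

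*Induction.* Let $N_{n+1}=N_n^{3/2}$ and $\sigma_{n+1}=\sigma_n-N_n^{-1/2}$. Here $\sigma_0$ is small and fixed, and $N_0$ is large enough that all $\sigma_n\ge\sigma_0/2$. All implied constants below are independent of $n$, $\Lambda$, $P$ and the segment.

At stage $n$ write $N=N_n$ and $\rho=N^{-4}$. We construct a real orbit segment $\Gamma$, of duration at most $t_*$, of an admissible field $Y+P$ on $D(\Gamma,\rho,\sigma_n)$, such that
$$|P|\le N^{-30},\qquad \chi(\Gamma)=[-\rho,\rho],\qquad |\Omega-\Lambda\omega|+|D\Omega|\le C_0+\sum_{j<n}N_j^{-1}.\tag{18}$$
The constant $C_0$ depends only on $w$ and $\mathcal S$. For $n=0$, take a subsegment of the given segment and require $\varepsilon_0\le N_0^{-30}$. The domain lies in $\mathcal U$ if $\sigma_0$ is small and $N_0$ is large.

Assume (18) at stage $n$. Expand $P=\sum_lP^{(l)}$, where $g_\theta^*P^{(l)}=e^{i\langle l,\theta\rangle}P^{(l)}$. On $D(\Gamma,\rho,\sigma_{n+1})$, shifting the contour in the Fourier integral gives
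$$|P^{(l)}|\le3N^{-30}e^{-|l|/\sqrt N}.$$
The sum over $|l|>N$ is therefore at most $N^{-46}$. Let $\tilde P$ be the sum over $0<|l|\le N$. Then $|\tilde P|\le3N^{-30}$.

By (18) and invariance, $\chi=O(\rho)$ on the domain. Also $|\Omega_1|\ge\Lambda|\omega_1|/2$ for large $\Lambda$. Since
$$\langle l,\Omega\rangle=\frac{\Omega_1}{\Lambda\omega_1}\big(\Lambda\langle l,\omega\rangle+l_2w_*\big)+l_2\chi,$$
inequality (17) shows that $d_l:=i\langle l,\Omega\rangle$ satisfies
$$|d_l|\ge\tfrac12\gamma N^{-2}-O(N^{-3})\ge N^{-3}\qquad\text{for }0<|l|\le N.$$

Define
$$U=\sum_{0<|l|\le N}\left(\frac{P^{(l)}}{d_l}+\frac1{d_l^2}\sum_j\big(D\Omega_j\,P^{(l)}\big)J_j\right).$$
The identities $[J_j,P^{(l)}]=il_jP^{(l)}$ and $D\Omega\,J_j=0$ give $[Y,U]=\tilde P$. Both $\mathcal R$ and complex conjugation exchange the terms $l$ and $-l$ of $U$. Hence the flow $\Psi_s$ of $U$ is real and commutes with $\mathcal R$. Counting terms gives $|U|=O(N^{2+6-30})$, so $|U|\le N^{-21}$.

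For $|s|\le1$, the map $\Psi_s$ is defined on $D'=D(\Gamma,\rho/4,\sigma_{n+1})$. For $X=P$ or $X=\tilde P$, Cauchy's inequality gives
$$|\Psi_s^*X-X|=O(N^{-21}\rho^{-1}N^{-30})=O(N^{-47})\quad\text{on }D'.$$
Since $\frac{d}{ds}\Psi_s^*Y=-\Psi_s^*\tilde P$, we obtain $\Psi_1^*(Y+P)=Y+P^{(0)}+P_+$, where
$$P_+=(P-P^{(0)}-\tilde P)+(\Psi_1^*P-P)-\int_0^1(\Psi_s^*\tilde P-\tilde P)\,ds .$$
This expression does not contain the large field $Y$. Thus $|P_+|\le N^{-45}=N_{n+1}^{-30}$.

By (16), adding $P^{(0)}$ to $Y$ replaces $\Omega$ by $\Omega+c$. On $D'$ we have $|c|+|Dc|=O(N^{-22})$, which preserves the last bound in (18).

The curve $\Psi_1^{-1}(\Gamma)$ is an orbit segment of the new field. It has the same duration as $\Gamma$ and lies within $N^{-21}$ of it. Along it, the new $\chi$ differs by $O(N^{-21})$ from the old $\chi$ along $\Gamma$. So it contains a subsegment $\Gamma_+$ on which the range of the new $\chi$ is exactly $[-N^{-6},N^{-6}]$.

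Finally, $N^{-6}=N_{n+1}^{-4}$ and $D(\Gamma_+,N^{-6},\sigma_{n+1})\subset D'$. This establishes (18) at stage $n+1$.

*Conclusion.* At every stage $D\chi\,Y=0$, so $\dot\chi=D\chi\,P=O(N_n^{-30})$ along $\Gamma$. By (18),
$$2N_n^{-4}=O(t_*N_n^{-30})\qquad\text{for all }n.$$
This is impossible because $N_n\to\infty$. ∎
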